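# Subquadratic Regularization and Conic Programming: What the η-Trick Can Lose

Claude

*Autonomous unpublished manuscript*

## Abstract

A subquadratic norm is specified by a convex penalty Γ on a vector of weights, and every conic representation of Γ yields one of the norm. We ask whether the converse holds, given that many penalties generate the same norm. It does not: we construct a second-order cone representable subquadratic norm on $\mathbb R^{16}$ none of whose penalties is semidefinite representable. A quantitative gap survives approximation. Some norms on $\mathbb R^d$ need polynomially many second-order cones, while any penalty reproducing them to a suitable inverse-polynomial accuracy needs $\exp(cd^{1/4})$. Both obstructions come from using diagonal weights. With a full weight matrix, every semidefinite representable norm has a penalty whose representation is only quadratically larger.

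## 1 Introduction

Structured sparse estimators are commonly defined by

$$\min_{w\in\mathbb R^d}F(Xw)+\lambda\Omega(w),\tag{1}$$

with data matrix $X$, convex loss $F$, norm $\Omega$ and $\lambda>0$. The norm is *subquadratic* [Bach *et al.*, 2011] if

$$\Omega(w)=\frac12\inf_{\eta\in\mathbb R^d_+}\Big(\sum_{j=1}^d\frac{w_j^2}{\eta_j}+\Gamma(\eta)\Big)\tag{2}$$

for a convex, positively homogeneous $\Gamma:\mathbb R^d_+\to\mathbb R\cup\{+\infty\}$. We call any such Γ a *penalty* for Ω. Substituting (2) into (1) is known as the η-trick. [Sankaran *et al.*, 2020] derive their algorithms ADMM-η and CP-η from its conic form

$$\min_{w\in\mathbb R^d,\ \eta,t\in\mathbb R^d_+}F(Xw)+\frac\lambda2\Gamma(\eta)+\lambda1^\top t\quad\text{subject to}\quad w_j^2\le2\eta_jt_j\ \ \forall j.\tag{3}$$

They also observe that one norm may have several penalties.

By (3), describing Ω takes only about $d$ more cones than describing Γ. In the familiar examples Γ is the simpler object, often polyhedral, and this is the reason for working with it. Is that always possible? *If a subquadratic norm has a small conic representation, must one of its penalties have one too?* Our answers are as follows.

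- **Exact representations (Section 5.2).** There is a subquadratic norm on $\mathbb R^{16}$ that is second-order cone representable, although none of its penalties has a semidefinite representation of any size.
- **Approximate representations (Section 5.3).** There are subquadratic norms described by polynomially many second-order cones whose penalties need $\exp(cd^{1/4})$ cones, even if an inverse-polynomial relative error is allowed.
- **Matrix weights (Section 5.4).** If η is replaced by a positive semidefinite matrix, the answer is positive for every norm, with quadratic overhead.

**Notations.** In (2), $0/0=0$ and $a/0=+\infty$ for $a>0$. We write $s^2$ for the entrywise square of $s$, $1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\Omega^*$ for the dual norm. The letters $c,C$ denote positive constants that may change between occurrences.

## 2 Subquadratic Norms and Their Lifts

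An *$(N,k)$-lift* of a set $K$ is a description

$$K=\{x:\ \exists u,\ (x,u)\in\mathcal A,\ \mathcal L_i(x,u)\succeq0,\ i=1,\dots,N\}.$$

Here $\mathcal A$ is an affine subspace, and each block $\mathcal L_i$ is an affine map into symmetric matrices of order at most $k$. A lift of a function is a lift of its epigraph. Semidefinite representability means having a lift, and second-order cone representability means having one with $k=2$. The next two lemmas are standard.

**Lemma 1.** *If $K\neq\emptyset$ has an $(N,k)$-lift, the lift can be chosen so that an affine function $\ell$ is nonnegative on $K$ exactly when*

$$\ell(x)=\rho+\sum_i\langle Z_i,\mathcal L_i(x,u)\rangle\quad\text{on }\mathcal A$$

*for some $\rho\ge0$ and $Z_i\succeq0$. In particular, the cone of these functions has an $(N+1,k)$-lift.*

*Proof.* Replace $\mathcal A$ by the affine hull of the feasible pairs $(x,u)$, and fix a relative interior feasible point. The kernel of $\mathcal L_i$ at this point is annihilated by $\mathcal L_i$ throughout $\mathcal A$. Restricting each block to the orthogonal complement of that kernel makes the lift strictly feasible. The claim is now conic duality with dual attainment [Ben-Tal and Nemirovski, 2001]. □

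In particular, a lift of a set gives a lift of its support function. To treat all penalties of a norm at once, we use

$$P_\Omega=\{s^2:\ \Omega^*(s)\le1\}.$$

**Lemma 2** (cf. [Bach *et al.*, 2011]). *For every penalty Γ for Ω,*

$$P_\Omega=\{p\ge0:\ p^\top\eta\le\Gamma(\eta)\ \ \forall\eta\ge0\}.$$

*Hence an $(N,k)$-lift of Γ gives an $(N+d+1,k)$-lift of $P_\Omega$.*

*Proof.* Maximizing first over $w$ gives

$$\sup_w\big(s^\top w-\Omega(w)\big)=\tfrac12\sup_{\eta\ge0}\big(\eta^\top s^2-\Gamma(\eta)\big).$$

The left side is nonpositive exactly when $\Omega^*(s)\le1$. For the last claim, apply Lemma 1 to the functions $(\eta,v)\mapsto v-p^\top\eta$ on the epigraph of Γ. □

**Example 1. Tree-structured norms** [Micchelli *et al.*, 2013]. Let $\Gamma(\eta)=1^\top\eta$ if η is nonincreasing along the edges of a rooted tree, and $+\infty$ otherwise. This penalty has an $(O(d),1)$-lift, so the norm has an $(O(d),2)$-lift.

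**Example 2. The Euclidean norm.** For $\Gamma(\eta)=\max_j\eta_j$, the set $P_\Omega$ is a simplex, while the dual ball is round. Taking square roots has turned a flat facet into a curved surface. Our constructions hide a difficult convex function in such a facet and use the curvature to represent the norm.

## 3 Existing Results

**Variational formulations.** The existence of formulations such as (2), with diagonal or matrix weights, is well understood [Bach *et al.*, 2011; Bach, 2013; Poon and Peyré, 2021]. We know of no earlier result on whether a lift of the norm can be transferred to a penalty.

**Curvature.** Compact convex semialgebraic sets with smooth, positively curved boundary have lifts [Helton and Nie, 2010]. [Scheiderer, 2025] proves that $k=2$ suffices, and allows the boundary to be defined locally by analytic semialgebraic functions. This is the closest work to our upper bounds, and Lemma 3 is an elementary, quantitative version of an absorption argument used there. These theorems do not cover the non-analytic boundary in Section 5.2 or give the size bound in Section 5.3. A related effect in circuit complexity, where small perturbations of a fixed positive object become cheap to represent, is due to [Hrubeš, 2020].

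**Lower bounds.** The first convex semialgebraic sets without lifts were found by [Scheiderer, 2018]. We use two later results.

**Fact A** [Bodirsky *et al.*, 2022]. *The cone of $5\times5$ copositive matrices, that is, symmetric $A$ with $z^\top Az\ge0$ for all $z\ge0$, has no lift.*

**Fact B** [Song and Parrilo, 2021, Theorem 2 with $\epsilon=1$]. *Let $\mathcal D$ be the set of $n\times n$ positive semidefinite matrices of trace one. There is an absolute $c>0$ such that, for large $n$, if $\mathcal D\subseteq S\subseteq2\mathcal D-\mathrm I/n$ and $S$ has an $(N,k)$-lift with $k\le\sqrt n$, then $N\ge\exp(c\sqrt n)$.*

Fact B extends the polyhedral bound of [Fawzi, 2021]. Its source defines lifts as linear images of slices of products of cones. For bounded sets, this changes the count by at most one block.

## 4 Second-Order Cone Certificates

For sets $\mathcal X,\mathcal Y$, let Σ be the class of functions on $\mathcal X\times\mathcal Y$ of the form

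$$\sum_{i=1}^N\langle U_i(x),V_i(y)\rangle,$$

where $U_i,V_i$ are arbitrary maps into the $2\times2$ positive semidefinite matrices. We call $N$ the *length*, and write $H\trianglelefteq H'$ if $H'-H\in\Sigma$. We use three elementary rules.

1. Σ contains the nonnegative constants and all squares $(a(x)-b(y))^2$. For a square, take $U$ and $V$ to be the outer squares of $(a,1)$ and $(1,-b)$.
2. Σ is closed under addition, and under multiplication by $a(x)b(y)$ when $a,b\ge0$.
3. Membership can be checked separately on the pieces of a finite partition into product sets, by extending the factors by zero.

Call a function *tame* if it is a finite sum of products $a(x)b(y)$ with $a,b$ bounded. Tame functions form an algebra. When $\mathcal X,\mathcal Y\subseteq\mathbb R^m$, put $\Delta=x-y$.

**Lemma 3.** *(a) If $H$ is tame, then $\pm H\trianglelefteq C$ for some constant $C$.*

*(b) If $H$ is a sum of $N$ terms $a(x)b(y)\Delta_i\Delta_j$, each with $\sup|a|\sup|b|\le M$, then $NM\|\Delta\|^2\pm H$ lies in Σ with length at most $4N+m$. In particular, every quadratic form $H$ in Δ with tame coefficients satisfies $\pm H\trianglelefteq C\|\Delta\|^2$ for some $C$.*

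*Proof.* Scale so that $|a|,|b|\le1$. For $\sigma,\tau\in\{-1,1\}$, let $\omega_{\sigma\tau}=\frac14(1+\sigma a(x))(1+\tau b(y))$. Then $\sum\omega_{\sigma\tau}=1$ and $\sum\sigma\tau\,\omega_{\sigma\tau}=ab$. Thus $1\pm ab=\sum(1\pm\sigma\tau)\omega_{\sigma\tau}\in\Sigma$, which gives (a). Likewise,

$$\tfrac12(\Delta_i^2+\Delta_j^2)\pm ab\,\Delta_i\Delta_j=\tfrac12\sum_{\sigma,\tau}\omega_{\sigma\tau}(\Delta_i\pm\sigma\tau\Delta_j)^2$$

has length four. Summing over the terms and adding nonnegative multiples of the $m$ squares $\Delta_i^2$ gives (b). □

The next lemma is the easy direction of the factorization theorem [Yannakakis, 1991; Gouveia *et al.*, 2013].

**Lemma 4.** *Let $g$ be a real function on a box $Q\subset\mathbb R^m$. For each $y\in Q$, let $\ell_y$ be affine with $\ell_y(y)=g(y)$. If $g(x)-\ell_y(x)$ lies in Σ with length $N$, then $g$ has an $(N+2m+1,2)$-lift.*

*Proof.* Write $g(x)-\ell_y(x)=\sum_i\langle U_i(x),V_i(y)\rangle$. Consider the pairs $(x,v)$ with $x\in Q$ for which there are $\rho\ge0$ and $Z_i\succeq0$ satisfying

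$$v-\ell_y(x)=\rho+\sum_i\langle Z_i,V_i(y)\rangle\qquad\forall y\in Q.$$

These equations define an affine subspace in $(x,v,\rho,Z)$. Every point of the epigraph qualifies, with $Z_i=U_i(x)$ and $\rho=v-g(x)$. Conversely, the equation for $y=x$ gives $v\ge g(x)$. □

## 5 Conic Complexity of Norms and Their Penalties

### 5.1 Embedding a Convex Function in a Penalty

Let $Q=[0,1]^m$ and $\kappa\ge1$. Call a convex function $f:Q\to[0,\kappa]$ *$(N,\kappa)$-admissible* if it is κ-Lipschitz for the $\ell_1$ norm and there are affine functions $\ell_y$, with $\ell_y(y)=f(y)$, such that

$$f(x)-\ell_y(x)+\kappa\|x-y\|^2\in\Sigma\quad\text{with length at most }N.\tag{4}$$

For such an $f$, set $d=m+1$, $\varepsilon=1/(7\kappa)$, and

$$P_f=\{(p,p_0)\in Q\times\mathbb R_+:\ p_0+1^\top p+\varepsilon f(p)\le d\}.\tag{5}$$

**Proposition 1.** *There is a subquadratic norm Ω on $\mathbb R^d$ that satisfies $P_\Omega=P_f$ and has an $(N+O(m),2)$-lift.*

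*Proof.* The set $P_f$ is compact and convex, and contains $Q\times[0,\frac12]$. Let Γ be its support function, restricted to $\mathbb R^d_+$. Then Γ lies between two positive multiples of $1^\top\eta$, so (2) defines a norm.

Since $1^\top p+\varepsilon f(p)$ is nondecreasing in each coordinate, $P_f$ is downward closed in the orthant. It is therefore cut out of the orthant by its supporting inequalities with nonnegative normals, and Lemma 2 gives $P_\Omega=P_f$. The dual ball is

$$\{(s,s_0):\ s\in[-1,1]^m,\ \ s_0^2+\|s\|^2+\varepsilon f(s^2)\le d\}.\tag{6}$$

Put $g(p)=f(p)+\kappa\|p\|^2+\kappa1^\top p$ and $h(x)=6x^2-x^4$. Then

$$\|s\|^2+\varepsilon f(s^2)=\varepsilon g(s^2)+\frac17\sum_{j=1}^mh(s_j).\tag{7}$$

By (4), Lemma 4 applies to $g$ with the affine functions $\ell_y(x)+\kappa(2y^\top x-\|y\|^2+1^\top x)$. Moreover, $g$ is nondecreasing in each coordinate, so

$$g(s^2)=\min\{g(p):\ p\in Q,\ p_j\ge s_j^2\ \ \forall j\}.$$

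This gives an $(N+O(m),2)$-lift of $s\mapsto g(s^2)$.

Lemma 4 also applies to $h$ on $[-1,1]$, since $h(x)-h(y)-h'(y)(x-y)$ equals

$$(x-y)^2\big[(1-x^2)+3(1-y^2)+(1+x)(1-y)+(1-x)(1+y)\big].$$

By (7), the set (6) has an $(N+O(m),2)$-lift. By Lemma 1, so does its support function Ω. □

It remains to find admissible functions that are hard to represent. This is possible because (4) supplies a lift of $f+\kappa\|\cdot\|^2$, and the quadratic cannot in general be subtracted.

### 5.2 Exact Lifts: When No Penalty Is Representable

**Theorem 1.** *There is a second-order cone representable subquadratic norm on $\mathbb R^{16}$ none of whose penalties is semidefinite representable.*

*Proof.* Identify $Q=[0,1]^{15}$, by translation, with the symmetric $5\times5$ matrices whose entries lie in $[-\frac12,\frac12]$. We write $A,B$ in place of $x,y$, so that $\Delta=A-B$. For nonempty $I\subseteq\{1,\dots,5\}$, let $S_I$ be the simplex of probability vectors supported in $I$. Define

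$$\mu_I(A)=\max_{z\in S_I}z^\top Az,\qquad\phi(A)=\max\Big\{0,\ \max_I\frac{\mu_I(A)}{|I|}\Big\},\qquad f=\phi^{11}.$$

The function φ is convex and Lipschitz, with values in $[0,\frac12]$, so the same holds for $f$. Also, $f(A)=0$ exactly when $-A$ is copositive. Steps 1–4 prove (4) for some $N$ and κ.

*Step 1: reduction to one simplex.* If $\phi(B)=0$, take $\ell_B=0$. On these $B$ we have $f(A)-\ell_B(A)=f(A)\in\Sigma$.

Partition the other matrices $B$ into sets $\mathcal Y_I$ by choosing an $I$ that attains $\phi(B)$. Fix $I$. For $B\in\mathcal Y_I$, put $t=\phi(B)>0$ and choose $z\in S_I$ attaining $\mu_I(B)=|I|t$. Both $t$ and $z$ depend only on $B$. Define

$$\ell_B(A)=t^{11}+11t^{10}\Big(\frac{z^\top Az}{|I|}-t\Big),\qquad E=\mu_I(A)-z^\top Az.$$

Then $\ell_B(B)=f(B)$. With $a=\phi(A)$,

$$f(A)-\ell_B(A)=(a-t)^2\sum_{j=0}^9(j+1)a^{9-j}t^j+11t^{10}\Big(a-\frac{\mu_I(A)}{|I|}\Big)+\frac{11}{|I|}t^{10}E.$$

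The first two terms lie in Σ by rules 1 and 2. It therefore suffices to prove

$$-t^{10}E\ \trianglelefteq\ C\|\Delta\|^2\quad\text{on }Q\times\mathcal Y_I.\tag{8}$$

If $|I|=1$, then $E=0$. Assume from now on that $|I|\ge2$.

*Step 2: the maximizer is nondegenerate.* Every relative boundary point $z'$ of $S_I$ belongs to some $S_J$ with $|J|=|I|-1$. Hence

$$z'^\top Bz'\le\mu_J(B)\le(|I|-1)t=z^\top Bz-t.\tag{9}$$

For $i\in I$, moving the mass $z_i$ to another coordinate of $I$ produces such a point $z'$. Since $|(z-z')^\top B(z+z')|\le2z_i$, we obtain $z_i\ge t/2$.

Parametrize the affine hull of $S_I$ by $\xi\in\mathbb R^{|I|-1}$, dropping one coordinate of $I$. The quadratic form of $A$ becomes

$$\gamma(A)+2b(A)^\top\xi-\xi^\top M(A)\xi,$$

where $\gamma,b,M$ are linear in $A$ and $M(A)$ is symmetric. Let $\xi_B$ correspond to $z$. As $z$ is an interior maximizer, $M(B)\xi_B=b(B)$, and the form of $B$ takes the value $z^\top Bz-v^\top M(B)v$ at $\xi_B+v$. Every ray from $\xi_B$ meets the boundary within distance $\sqrt2$. So (9) gives

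$$M(B)\succeq(t/2)\,\mathrm I.\tag{10}$$

Whenever $M(A)$ is invertible, put $\xi_A=M(A)^{-1}b(A)$, and let $\zeta(A)$ be the corresponding point of the affine hull. Let $\mathcal R$ consist of the leading principal minors of $M(A)$ and the functions $\zeta_i(A)\det M(A)$ for $i\in I$. By Cramer's rule, these are polynomials in $A$. Since $M$ has order at most four and $\zeta(B)=z$,

$$R(B)\ge(t/2)^5\qquad\text{for all }R\in\mathcal R,\ B\in\mathcal Y_I.\tag{11}$$

Partition the matrices $A\in Q$ according to the signs of these finitely many polynomials. By rule 3, we may prove (8) on each piece separately.

*Step 3: pieces on which some $R(A)\le0$.* On such a piece,

$$(t/2)^{10}\ \trianglelefteq\ R(B)^2\ \trianglelefteq\ (R(B)-R(A))^2\ \trianglelefteq\ C\|\Delta\|^2.$$

The first relation follows from (11). In the second, the difference is $2|R(A)|R(B)+R(A)^2\in\Sigma$. The third is Lemma 3(b), because $R(A)-R(B)$ is a linear form in Δ whose coefficients are polynomials in $(A,B)$, and hence tame.

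The function $E$ is tame, so Lemma 3(a) and rule 2 give $-t^{10}E\trianglelefteq Ct^{10}$. Together these relations prove (8).

*Step 4: the piece on which every $R(A)>0$.* Here $M(A)\succ0$ and $\zeta(A)\in S_I$. Thus $\zeta(A)$ attains $\mu_I(A)$, and

$$E=(\xi_A-\xi_B)^\top M(A)(\xi_A-\xi_B).$$

Subtracting the two stationarity equations gives

$$t(\xi_A-\xi_B)=tM(B)^{-1}\big(b(\Delta)-M(\Delta)\xi_A\big).$$

The vector $\xi_A$ is bounded on this piece, and $tM(B)^{-1}$ is bounded by (10). So the right side is linear in Δ with tame coefficients. Consequently $t^{10}E$ is a quadratic form in Δ with tame coefficients, and Lemma 3(b) proves (8).

*Step 5: conclusion.* We have shown that $f$ is admissible. Proposition 1 gives a second-order cone representable norm on $\mathbb R^{16}$ with $P_\Omega=P_f$. If one of its penalties had a lift, then by Lemma 2 so would

$$\{p:\ (p,\,16-1^\top p)\in P_f\}=\{p\in Q:\ f(p)=0\}.$$

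Up to translation and sign, this set is the intersection of the copositive cone with a neighborhood of the origin. The linear forms nonnegative on that intersection make up the dual of the copositive cone. Two applications of Lemma 1 would then give a lift of the copositive cone, contradicting Fact A. □

**Discussion.**

1. For this norm and the square or hinge loss, (1) is a second-order cone program. The term Γ in (3) cannot be modeled by semidefinite constraints, however it is chosen.
2. The alternative formulation $\Omega(w)^2=\inf_{\eta\in\mathcal H}\sum_jw_j^2/\eta_j$ does not help. It gives $P_\Omega=\{p\ge0:p^\top\eta\le1\ \forall\eta\in\mathcal H\}$, so $\mathcal H$ has no lift either.
3. Induction over the faces of the simplex is classical for copositivity [Cottle *et al.*, 1970]. Dividing by $|I|$ builds the margin (9) into a convex function. The eleventh power then compensates for this margin vanishing near the zero set of φ.

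### 5.3 Approximate Lifts: An Exponential Gap

Exact representability can be sensitive to arbitrarily small perturbations. The next result allows an error that is only polynomially small. We have not optimized its exponents.

**Theorem 2.** *There is $c>0$ with the following property. For all large $n$ and $d=n(n+1)/2+1$, there is a subquadratic norm Ω on $\mathbb R^d$ such that:*

*(a) Ω has an $(O(d^8),2)$-lift.*

*(b) If Γ is a penalty for a norm $\Omega'$ with $\Omega\le\Omega'\le(1+d^{-17})\Omega$, then every $(N,k)$-lift of Γ with $k\le d^{1/4}$ has $N\ge\exp(cd^{1/4})$.*

*Proof.* Let $m=n(n+1)/2$. Identify $p\in Q$ with the symmetric matrix $A_{ij}=(2p_{ij}-1)/n$, whose spectrum lies in $[-1,1]$.

Put $q=4n^6$, and let ψ be the Bernstein polynomial of degree $q$ on $[-1,1]$ of $\tau_-=\max(0,-\tau)$. Thus $\psi(\tau)$ is the expected negative part of the average of $q$ independent signs of mean τ. Bernstein approximation preserves convexity and Lipschitz constants. Together with Jensen's inequality and the variance bound $1/q$, this shows that ψ is convex and

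$$|\psi'|\le1,\qquad\tau_-\le\psi(\tau)\le\tau_-+\frac1{2n^3}\qquad\text{on }[-1,1].\tag{12}$$

Define $f(p)=\operatorname{tr}\psi(A)$. This function is convex, has values in $[0,n]$, and is $(4/n)$-Lipschitz in $p$ for the $\ell_1$ norm.

*Part (a).* Write

$$\psi(\alpha)-\psi(\beta)-\psi'(\beta)(\alpha-\beta)=(\alpha-\beta)^2\chi(\alpha,\beta).$$

Markov's inequality for polynomials gives $|\psi''|\le q^2$, so $|\chi|\le q^2/2$ on $[-1,1]^2$. The Chebyshev expansion of the polynomial χ therefore satisfies

$$\chi(\alpha,\beta)=\sum_{0\le a,b<q}c_{ab}T_a(\alpha)T_b(\beta),\qquad|c_{ab}|\le4\max|\chi|\le2q^2.$$

Let $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ be orthonormal eigenpairs of $A$ and $B$. Since $u_i^\top(A-B)v_j=(\alpha_i-\beta_j)u_i^\top v_j$,

$$\begin{aligned}\operatorname{tr}\big[\psi(A)-\psi(B)-\psi'(B)(A-B)\big]&=\sum_{i,j}\chi(\alpha_i,\beta_j)\big(u_i^\top(A-B)v_j\big)^2\\&=\sum_{a,b}c_{ab}\operatorname{tr}\big[T_a(A)(A-B)T_b(B)(A-B)\big].\end{aligned}$$

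The entries of $T_a(A)$ and $T_b(B)$ have modulus at most one, and those of $A-B$ are $2/n$ times coordinates of Δ. Expanding the traces gives at most $q^2n^4$ terms as in Lemma 3(b), with $M=2q^2$. Taking $\ell_y$ to be the tangent of $f$ at $y$, we find that $f$ is admissible with

$$\kappa=2q^4n^4=O(d^{14})\qquad\text{and length}\qquad4q^2n^4+m=O(d^8).$$

Proposition 1 now supplies Ω and proves (a).

*Part (b).* Put $\theta=(1+d^{-17})^2$. Comparing dual balls gives $P_f\subseteq P_{\Omega'}\subseteq\theta P_f$. Let $S$ be the set of symmetric matrices $W$ of trace one such that $A=W/n$ corresponds to some $p\in Q$ and

$$\Big(p,\ d-1^\top p-\frac{\varepsilon}{2n^2}\Big)\in P_{\Omega'}.\tag{13}$$

By Lemma 2, $S$ has an $(N+O(d),k)$-lift.

If $W\in\mathcal D$, its entries have modulus at most one, so $p\in Q$. By (12), $f(p)\le1/(2n^2)$, so the point in (13) lies in $P_f$. Hence $\mathcal D\subseteq S$.

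Conversely, let $W\in S$. The point in (13), divided by θ, lies in $P_f$. By (5),

$$f(p/\theta)\le\theta f(p/\theta)\le\frac1{2n^2}+7\kappa d(\theta-1).$$

We have $\|p-p/\theta\|_1\le d(\theta-1)$ and $\kappa d(\theta-1)=O(d^{-2})=O(n^{-4})$. For large $n$, therefore,

$$f(p)\le\frac1{2n^2}+8\kappa d(\theta-1)\le\frac1{n^2}.$$

By (12), every eigenvalue of $A$ is at least $-1/n^2$. Thus $W+\mathrm I/n\succeq0$, which means $W\in2\mathcal D-\mathrm I/n$.

Since $k\le d^{1/4}\le\sqrt n$, Fact B gives $N+O(d)\ge\exp(c\sqrt n)$. Decreasing $c$ proves (b). □

### 5.4 Matrix Weights: A Converse for Every Norm

[Sankaran *et al.*, 2020] propose extending their approach to more general reweighted least-squares formulations. For norms, these take the form [Bach *et al.*, 2011]

$$\Omega(w)=\frac12\inf_{\Lambda\succeq0}\big(w^\top\Lambda^{-1}w+\Gamma(\Lambda)\big),\tag{14}$$

where $w^\top\Lambda^{-1}w$ means $\sup_s(2s^\top w-s^\top\Lambda s)$. We show that this extra freedom restores the converse. The construction multiplies matrix inequalities, as in the Kronecker product relaxation of [Anstreicher, 2017].

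**Theorem 3.** *Every norm Ω with an $(N,k)$-lift satisfies (14) for a convex, positively homogeneous Γ that has an $(O(N^2),k^2)$-lift.*

*Proof.* By Lemma 1, the dual ball has an $(N+1,k)$-lift, with variables $(s,u)\in\mathcal A$. Choose this lift to satisfy the conclusion of Lemma 1 as well. Let $\mathcal E$ be the linear span of $\{1\}\times\mathcal A$, with elements $v=(v_0,s,u)$. Extend the blocks linearly to $\mathcal E$, and add the block $\mathcal L_0(v)=v_0$.

Let $\mathcal L_i\otimes\mathcal L_j$ be the linear map sending $v\otimes v'$ to the Kronecker product $\mathcal L_i(v)\otimes\mathcal L_j(v')$. Consider the symmetric tensors $Y\in\mathcal E\otimes\mathcal E$ with

$$(\mathcal L_0\otimes\mathcal L_0)Y=1,\qquad(\mathcal L_i\otimes\mathcal L_j)Y\succeq0\quad\forall i,j.$$

Let $\mathcal P$ be their image under the linear map $\Pi:v\otimes v'\mapsto ss'^\top$, and let Γ be the support function of $\mathcal P$. By Lemma 1, Γ has an $(O(N^2),k^2)$-lift.

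If $\Omega^*(s)\le1$, take a feasible $v=(1,s,u)$. Then $Y=v\otimes v$ shows that $ss^\top\in\mathcal P$. Hence

$$w^\top\Lambda^{-1}w+\Gamma(\Lambda)\ge w^\top\Lambda^{-1}w+s^\top\Lambda s\ge2s^\top w.$$

Maximizing over $s$ shows that the right side of (14) is at least $\Omega(w)$.

For the reverse inequality, the functions $\Omega(w)\pm w^\top s$ are nonnegative on the dual ball. Lemma 1 gives $Z_i^\pm\succeq0$ such that

$$\Omega(w)v_0\pm w^\top s=\sum_{i\ge0}\langle Z_i^\pm,\mathcal L_i(v)\rangle\quad\text{on }\mathcal E.$$

Apply the tensor product of these two linear forms to a feasible $Y$. The mixed terms cancel because $Y$ is symmetric, leaving

$$\Omega(w)^2-w^\top\Pi(Y)w=\sum_{i,j}\big\langle Z_i^+\otimes Z_j^-,(\mathcal L_i\otimes\mathcal L_j)Y\big\rangle\ge0.$$

So $\Gamma(ww^\top)\le\Omega(w)^2$. For $w\ne0$, the choice $\Lambda=ww^\top/\Omega(w)$ makes both terms in (14) at most $\Omega(w)$. For $w=0$, take $\Lambda=0$. □

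### 5.5 General Discussion

| Given | Sought | Cost |
|---|---|---|
| Lift of Γ | Lift of Ω | $N+O(d)$ blocks, as in (3) |
| Lift of Ω | Exact penalty in (2) | May have no lift (Theorem 1) |
| Lift of Ω | Penalty in (2), relative error $d^{-17}$ | May need $\exp(cd^{1/4})$ small blocks when $N=O(d^8)$ (Theorem 2) |
| Lift of Ω | Exact penalty in (14) | $O(N^2)$ blocks of order at most 4 (Theorem 3) |

Table 1: The cost of converting an $(N,2)$-lift.

- For a subquadratic norm, matrix weights may seem redundant, since diagonal weights already generate it. The norm of Theorem 1 has a representable penalty only if off-diagonal weights are allowed.
- Both constructions start from the same easy set, namely (5) with $f=0$, and perturb one facet. The curvature in Example 2 absorbs the perturbation in the dual ball, while by Lemma 2 every penalty must still describe it.
- Our lower bounds concern conic representations. They do not bound the running time of specialized algorithms for $\mathrm{prox}_\Gamma$.

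## 6 Conclusions and Future Directions

Passing from a norm to its diagonal η-formulation can destroy conic representability, whereas passing to a suitable matrix formulation never does. We do not know whether a superpolynomial gap remains when the norm may be changed by a constant factor. We also do not know the least dimension in Theorem 1. It is at least three, because every closed convex semialgebraic set in the plane is second-order cone representable [Scheiderer, 2021].
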